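\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\ee}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}

\title{A robust sparse FFT for ordered frequency candidate sets\\ with sample complexity governed by the ranks of the active frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ammerer, Krahmer, and Volkmer reconstruct a trigonometric polynomial with $s$ frequencies in a candidate set $\Gamma\subset\Z^d$ of expansion $\OO(s)$ from $\OO(s\log(|\Gamma|/\delta))$ samples, with failure probability $\delta$. We show that the size of $\Gamma$ can be replaced by the positions of the active frequencies in an arbitrary ordering of $\Gamma$. Suppose that $f\in L_2(\T^d)$ lies within a known distance $\eta$ of a polynomial whose frequencies have positions $r_1,\dots,r_s$ with $\sum_i\ln_+(r_i/s)\le s\gamma$, where $s$ and $\gamma$ are known. Then $\OO(\varepsilon^{-1}s(1+\gamma+\log(1/\delta)))$ nonadaptive random samples give a squared $L_2$ error of at most $(1+\varepsilon)\eta^2$ with probability $1-\delta$. This bound involves neither the dimension, nor the size or expansion of $\Gamma$, nor the signal-to-noise ratio. The choice $\gamma=\ln(|\Gamma|/s)$ covers all supports. For fixed $\delta\le1/3$, $s\ge8$, and $|\Gamma|\ge s\ee^\gamma$, the order is optimal among nonadaptive methods with output frequencies in $\Gamma$. The number of exact arithmetic operations is linear in $d$ times the sum of $|\Gamma|$ and the number of samples, up to logarithmic factors.
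\end{abstract}

\section{Introduction}

Computing the Fourier coefficients of a periodic function from its values is a basic task of numerical approximation. In many variables the full FFT is out of reach, and one relies on sparsity: most of the energy is carried by a small unknown set $I$ of frequencies inside a large known candidate set $\Gamma\subset\Z^d$. When function values are expensive, the first question is how many of them are needed. Throughout, $N:=|\Gamma|$ and $s\ge|I|$.

For general candidate sets, the starting point is the main theorem of K\"ammerer, Krahmer, and Volkmer \cite[Theorem~1.1]{KKV}. It assumes that $f$ is exactly $s$-sparse, that $N\ge8$, and that $\Gamma$ lies in a cube of edge length $10.33\,s$. Fewer than $37s\ln(N/\delta)$ samples along random rank-1 lattices then determine $f$ with probability $1-\delta$, using $\OO((s\log s+dN)\log(N/\delta))$ operations. Gross, Iwen, K\"ammerer, and Volkmer \cite{GIKV} obtain robust guarantees by running univariate sparse FFTs on a reconstructing lattice, at the price of further logarithmic factors. Medians over shifted lattices are analysed for Korobov spaces in \cite{PGK}.

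The sharpest robust results known to us concern the discrete Fourier transform on a full grid, see Table~\ref{tab}. The order $s\log N$ is reached in fixed dimension for a polynomially bounded signal-to-noise ratio (SNR) \cite{IK,Kap}. The dimension-free bounds of Nakos, Song, and Wang \cite{NSW} and of Cheraghchi and Lyu \cite{CL} have an additional factor $\log s$. The latter needs no bound on the SNR and has a decoder that is polynomial in $s\log N$. The restricted isometry estimate of \cite{BIK} has such a factor as well, but applies to all signals at once.

\begin{table}[tb]
\centering\small
\begin{tabular}{lll}
\toprule
method & samples & setting\\
\midrule
\cite{KKV} & $s\log N$ & $\Gamma$ of expansion $\OO(s)$, exactly sparse signal\\
\cite{IK} & $2^{\OO(d\log(d+1))}s\log N$ & full grid, known noise level, polynomial SNR\\
\cite{Kap} & $s\log N$ & $d=1$, known noise level, polynomial SNR\\
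\cite{NSW} & $s\log s\log N$ & full grid, known noise level, polynomial SNR\\
\cite{CL} & $s\log s\log N$ & full grid whose side is a power of a fixed integer\\
\cite{BIK} & $s\log s\log(\ee N/s)$ & full grid, restricted isometry\\
Corollary~\ref{cor} & $s\log(\ee N/s)$ & any $\Gamma$, known noise level\\
Theorem~\ref{main} & $s(1+\gamma)$ & any ordered $\Gamma$, $I$ as in \eqref{adm}, known noise level\\
\bottomrule
\end{tabular}
\caption{Orders of the number of samples at fixed accuracy and failure probability.}\label{tab}
\end{table}

All these methods charge each active frequency for the size of the whole search space. Candidate sets, however, usually come with an order of plausibility, for instance by hyperbolic cross level. Most active frequencies appear early in the list, and $\Gamma$ is large only to catch a few exceptions. Prior information of this type is known to help for Gaussian measurements \cite{KXAH}. For structured measurements it appears as weighted sparsity \cite{RW} and sparsity in levels \cite{LA}, where the bounds keep a factor $\log N$.

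In this paper each frequency is charged for its own position. Write $\Gamma=\{k_1,\dots,k_N\}$ in any order, put $\ln_+:=\max\{\ln,0\}$, and define $\chi(k_r):=\ln_+(r/s)$. We call $I\subset\Gamma$ \emph{$(s,\gamma)$-admissible} if
\begin{equation}\label{adm}
|I|\le s\qquad\text{and}\qquad\sum_{k\in I}\chi(k)\le s\gamma .
\end{equation}
Let $\Pi_J$ be the space of trigonometric polynomials with frequencies in $J$, and let $P_J$ be the orthogonal projection of $L_2(\T^d)$ onto $\Pi_J$. Norms of functions are $L_2$ norms. A \emph{random progression} consists of the nodes $y+tz\bmod1$, where $t$ runs through an interval of integers and $y,z\in\T^d$ are independent and uniform. It is the analogue of a randomly shifted rank-1 lattice with a real generating vector.

\begin{theorem}[Main Theorem]\label{main}
Let $\Gamma\subset\Z^d$ be an ordered set of $N$ frequencies, $1\le s\le N$, $0\le\gamma\le\ln N$, $\varepsilon\in(0,1]$, and $\delta\in(0,1)$. There are a union of independent random progressions with
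\[
m\le C\,\frac s\varepsilon\,\Big(1+\gamma+\ln\frac1\delta\Big)
\]
nodes, whose distribution depends only on $d,N,s,\gamma,\varepsilon,\delta$, and an algorithm with the following property. Fix $f\in L_2(\T^d)$, an $(s,\gamma)$-admissible set $I$, and $\eta\ge\|f-P_If\|$. Given $\Gamma$, the parameters, $\eta$, and the values of $f$ at the nodes, the algorithm returns $g\in\Pi_\Gamma$ such that
\begin{equation}\label{goal}
\|f-g\|^2\le\|f-P_If\|^2+\varepsilon\eta^2
\end{equation}
with probability at least $1-\delta$. It uses at most $C\,(N\ln^3(\ee N/\delta)+m)(d+\ln^2m)$ operations. Here $C$ is an absolute constant.
\end{theorem}

Operations are exact and include comparisons and elementary functions. The algorithm need not know how the budget $s\gamma$ is distributed over $I$. For example, suppose that at most $s/\ln N$ active frequencies lie anywhere in $\Gamma$ and the others lie among the first $10s$ candidates. Then $\gamma$ is bounded, so $\OO(s)$ samples suffice at fixed $\varepsilon$ and $\delta$. The sample bound even holds for infinite lists, since an admissible set has no element beyond position $s\ee^{s\gamma}$.

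Without prior information we take $\gamma=\ln(N/s)$, for which all sets of at most $s$ candidates are admissible.

\begin{corollary}\label{cor}
Let $\Gamma\subset\Z^d$ be any set of $N$ frequencies, $I\subset\Gamma$, $|I|\le s\le N$, and let $\eta>0$ be known. Suppose that $\|f-p\|\le\eta$ for some $p\in\Pi_I$ with $|\hat p_k|\ge6\eta$ for all $k\in I$. Then $\OO(s\ln(\ee N/(s\delta)))$ nonadaptive samples of $f$ identify $I$, and determine $p$ up to an error $3\eta$, with probability at least $1-\delta$.
\end{corollary}

Indeed, \eqref{goal} with $\varepsilon=1$ gives $\|p-g\|\le(1+\sqrt2)\eta<3\eta$, so $I=\{k:|\hat g_k|>3\eta\}$. Our second theorem shows that the dependence on $s$, $\gamma$, and $\varepsilon$ is optimal, whatever the structure of $\Gamma$.

\begin{theorem}[Lower bound]\label{lower}
Let $s\ge8$, $\gamma\ge0$, $\varepsilon\in(0,1]$, $\eta>0$, and let $\Gamma\subset\Z^d$ be any finite ordered set with $N\ge s\ee^\gamma$. Suppose that a randomized algorithm with $m$ nonadaptive nodes and output in $\Pi_\Gamma$ achieves \eqref{goal} with probability at least $2/3$ for each $f$ and each $(s,\gamma)$-admissible $I$ with $\|f-P_If\|\le\eta$. Then $m\ge s(1+\gamma)/(2000\,\varepsilon)$.
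\end{theorem}

\begin{remark}
Compared with \cite[Theorem~1.1]{KKV}, Theorem~\ref{main} replaces $\ln N$ by $1+\gamma$, removes the restriction on the expansion, and allows an arbitrary perturbation in $L_2$, also outside $\Gamma$. In return it needs $\eta$ as an input (but see Remark~\ref{rem:eta}), and its operation count has more logarithmic factors. Its constants are far larger than $37$, and we make no claim about practical performance or rounding errors. The guarantee is for each fixed $f$. The case $\eta=0$ is classical, since Prony's method needs only $2s$ exact samples \cite{BT}. The new content is the case $\eta>0$.
\end{remark}

The algorithm has two stages. Section~\ref{sec2} removes the coefficients that are very large compared with $\eta$. Their size is used to locate them with high precision, and hence with few samples. Section~\ref{sec3} then halves the error repeatedly, letting the data decide how many of the available samples each step receives. Theorem~\ref{lower} is proved in Section~\ref{sec4}.

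\section{Removing large coefficients using samples along random progressions}\label{sec2}

\subsection{Sampling along progressions -- background and earlier work}

We write $e(\theta):=\ee^{2\pi\mathrm i\theta}$, and $|\theta|$ for the distance of $\theta\in\T$ to $0$. For a random progression put $\alpha_k:=k\cdot z\bmod1$. Its nodes are uniform and pairwise independent, so values of $L_2$ functions are well defined almost surely. For $k\ne l$ in $\Z^d$ the difference $\alpha_k-\alpha_l$ is uniform on $\T$. In particular, the $\alpha_k$ are almost surely distinct.

Medians of complex numbers are taken separately in the real and imaginary parts. If more than half of the numbers lie within $\varrho$ of $a$, their median lies within $\sqrt2\varrho$ of $a$. For $L$ independent events of probability at most $p$ each, a union bound gives
\begin{equation}\label{maj}
\mathbb P(\text{at least $L/2$ of them occur})\le(4p)^{L/2}.
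\end{equation}
We also use the large sieve \cite{MV}: if $\theta_1,\theta_2,\ldots\in\T$ have mutual distances at least $\Delta$ and $t$ runs through $b$ consecutive integers, then
\begin{equation}\label{sieve}
\sum_i\Big|\sum_ta_te(t\theta_i)\Big|^2\le(b+\Delta^{-1})\sum_t|a_t|^2 .
\end{equation}

On a rank-1 lattice two frequencies either alias or are orthogonal, which is the basis of \cite{KKV}. Progressions avoid the condition on the expansion, but now each coefficient leaks into all the others. Fixed filters as in \cite{HIKP} suppress the leakage at a cost logarithmic in the SNR. We use data-dependent filters instead, namely regularized forms of Capon's spectrum \cite{Cap} and of the APES estimator \cite{SLL}. The large sieve is a familiar tool for separated frequencies \cite{Moi}. Here we must also cope with clusters of arbitrary size and amplitude. Rounds with geometrically decreasing sparsity are taken from \cite{GLPS,HIKP}.

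\subsection{Filters and guarantees for single frequencies}

The first lemma says that all but a few frequencies can be separated exactly from a given set $A$ by a short and well localized filter. This filter is only used in the analysis.

\begin{lemma}\label{filter}
Let $S\in\mathbb N$, $A\subset\Z^d$ with $|A|\le S$, and let $B\ge4\cdot10^{10}S$ be even. There is a nonrandom set $W\subset\Z^d$ with $|W|\le2\cdot10^5S\sqrt{S/B}$ such that for each $k\notin W$ the following holds with probability at least $0.99$ over $z$. There is a polynomial $\varphi(\theta)=\sum_{t=0}^{B-1}\varphi_te(-t\theta)$, depending measurably on $z$, with
\begin{equation}\label{phi}
\varphi(\alpha_k)=1,\qquad\varphi(\alpha_l)=0\ \ (l\in A\setminus\{k\}),\qquad|\varphi(\theta)|\le\min\Big\{\pi^2,\frac{\pi}{2B|\theta-\alpha_k|}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_k:=B^{-1/2}(e(t\alpha_k))_{t=0}^{B-1}$, and obtain $\tilde u_k$ by changing the signs of the last $B/2$ entries. For finite $U\subset\Z^d$ let $R_U$ be the orthogonal projection onto the span of the $u_l$, $l\in U$. Call $k$ \emph{resolved} if $\|R_{A\cup\{k\}}\tilde u_k\|\le1/12$. Let $W$ consist of all $k$ that are unresolved with probability greater than $0.01$.

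\emph{The size of $W$.} Take $J\subset W$ with $|J|\le S$, and put $U:=A\cup J$ and $\Delta:=(SB)^{-1/2}$. Let $U_0$ consist of those $k\in U$ with $|\alpha_k-\alpha_l|\ge\Delta$ for all other $l\in U$. Then $\E|U\setminus U_0|\le8S^2\Delta$. The matrix $\sum_{k\in U_0}(u_ku_k^*+\tilde u_k\tilde u_k^*)$ is block diagonal with two blocks of size $B/2$. By \eqref{sieve}, applied to each block, its norm is at most $1+2/(B\Delta)$. Multiplying by $R_U$ and taking traces gives
\[
\sum_{k\in U_0}\big(1+\|R_U\tilde u_k\|^2\big)\le\Big(1+\frac2{B\Delta}\Big)|U|,
\qquad\text{so}\qquad
\sum_{k\in U_0}\|R_U\tilde u_k\|^2\le|U\setminus U_0|+\frac{4S}{B\Delta}.
\]
An unresolved $k\in J$ has $\|R_U\tilde u_k\|>1/12$. The expected number of such $k$ is therefore at most
\[
145\cdot8S^2\Delta+144\cdot\frac{4S}{B\Delta}=1736\,S\sqrt{S/B}.
\]
It is also at least $|J|/100$, so $|J|<2\cdot10^5S\sqrt{S/B}\le S$. Thus $W$ has no subset of size $S$, and we may take $J=W$.

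\emph{The filter.} Let $k$ be resolved. For $w\in\C^B$ put $\psi_w(\theta):=B^{-1/2}\sum_tw_te(-t\theta)$, so that $|\psi_w|\le\|w\|$ and $|\psi_w'|\le2\pi B\|w\|$. Direct summation gives $|\psi_{\tilde u_k}'(\alpha_k)|=\pi B/2$. Hence $w:=\tilde u_k-R_{A\cup\{k\}}\tilde u_k$ satisfies
\[
\|w\|\le1,\qquad\psi_w(\alpha_l)=0\ \ (l\in A\cup\{k\}),\qquad|\psi_w'(\alpha_k)|\ge\pi B/2-\pi B/6\ge B.
\]
We divide out the zero at $\alpha_k$ and set
\[
\varphi(\theta):=\frac{-2\pi\mathrm i\,\psi_w(\theta)}{\psi_w'(\alpha_k)\,(e(\alpha_k-\theta)-1)} .
\]
This is a polynomial of the required form, and it has the required values because the $\alpha_l$ are almost surely distinct. The bound in \eqref{phi} follows from $|e(\theta)-1|\ge4|\theta|$ and $|\psi_w(\theta)|\le\min\{1,2\pi B|\theta-\alpha_k|\}$.
\end{proof}

Next we describe what is computed from one progression. Let $r\in L_2(\T^d)$, $\lambda>0$, and $K\ge1024$. From $4B-1$ samples we form the Toeplitz matrix
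\[
H:=\frac1{2B}\big(r(y+(t-t')z)\big)_{t,t'=0}^{2B-1}.
\]
With $u(\theta):=(2B)^{-1/2}(e(t\theta))_{t=0}^{2B-1}$ and $G:=(H^*H+\lambda^2\Id)^{-1}$ we define three trigonometric polynomials of degree less than $2B$,
\[
Q:=\lambda^2u^*(HH^*+\lambda^2\Id)^{-1}u,\qquad Q_1:=u^*Gu,\qquad Q_2:=u^*GH^*u .
\]
Both $Q$ and $Q_1$ are positive. Put $\beta:=1/(KB)$. We say that $k$ \emph{passes} if
\[
Q(\alpha_k)<\min\{Q(\alpha_k-\beta),\,Q(\alpha_k+\beta)\},
\]
and we estimate $\hat r_k$ by
\begin{equation}\label{est}
\tilde r_k:=e(-k\cdot y)\,\frac{\overline{Q_2(\alpha_k)}}{|Q_2(\alpha_k)|^2+Q(\alpha_k)Q_1(\alpha_k)} .
\end{equation}

\begin{lemma}[Estimates and false negatives]\label{single}
Let $A,B,W$ be as in Lemma~\ref{filter}, let $\|r-P_Ar\|\le\lambda\sqrt B$, and put $C_0:=10^4$. For each $k\notin W$, with probability at least $19/20$ we have $|\tilde r_k-\hat r_k|\le C_0\lambda$, and $k$ passes provided that $|\hat r_k|\ge C_0K\lambda$.
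\end{lemma}

\begin{proof}
Put $a_l:=\hat r_le(l\cdot y)$ and $h:=r-P_{A\cup\{k\}}r$. Then
\[
H=\sum_{l\in A\cup\{k\}}a_l\,u(\alpha_l)u(\alpha_l)^*+Z,
\]
where $Z$ is the Toeplitz matrix of $h$. On the event of Lemma~\ref{filter} define $v,w\in\C^{2B}$ by
\[
u(\theta)^*v=\varphi(\theta),\qquad u(\theta)^*w=\tfrac12\varphi(\theta)\big(e(B(\alpha_k-\theta))-1\big),
\]
and put $v=w=0$ otherwise. Both polynomials are bounded by the envelope in \eqref{phi}, whose square has integral at most $2\pi^3/B\le64/B$. In particular, $\|v\|,\|w\|\le12$.

For fixed $z$, Parseval's identity in $y$ gives
\[
\E_y\|Zv\|^2=\E_y\|Z^*v\|^2=\sum_l|\hat h_l|^2\,|u(\alpha_l)^*v|^2,
\]
and the same holds for $w$. Only $l\ne k$ contribute, and for these $\alpha_l-\alpha_k$ is uniform. By the envelope bound, each of $\|Zv\|^2$, $\|Z^*v\|^2$, $\|Z^*w\|^2$ has expectation at most $64\|h\|^2/B\le64\lambda^2$. By Markov's inequality, with probability at least $0.96$ the filter exists and all three norms are at most $80\lambda$. We work on this event. With $u_0:=u(\alpha_k)$ we have
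\begin{equation}\label{act}
Hv=a_ku_0+Zv,\qquad H^*v=\overline{a_k}\,u_0+Z^*v,\qquad H^*w=Z^*w .
\end{equation}

\emph{The estimate.} Let $F(v',a):=\|Hv'-au_0\|^2+\lambda^2\|v'\|^2$. Completing the square with $v_a:=aGH^*u_0$ gives
\[
F(v',a)=(v'-v_a)^*G^{-1}(v'-v_a)+|a|^2Q(\alpha_k).
\]
For fixed $a$, the minimum under the constraint $u_0^*v'=1$ is
\[
|1-aQ_2(\alpha_k)|^2/Q_1(\alpha_k)+|a|^2Q(\alpha_k).
\]
Hence the joint constrained minimizer $(v',a)$ has $a=e(k\cdot y)\tilde r_k$. The pair $(v,a_k)$ is feasible, and $F(v,a_k)\le(80^2+12^2)\lambda^2\le(81\lambda)^2$. Therefore $\|Hv'-au_0\|\le81\lambda$ and $\|v'\|\le81$. By \eqref{act},
\[
v^*(Hv'-au_0)=a_k-a+(Z^*v)^*v',
\]
so $|a-a_k|\le(12+80)\cdot81\lambda\le C_0\lambda$.

\emph{The test.} On the one hand, $|a_k|^2Q(\alpha_k)\le F(v,a_k)\le(81\lambda)^2$. On the other hand, the Cauchy--Schwarz inequality and \eqref{act} give
\[
Q(\theta)\ge\frac{\lambda^2|u(\theta)^*w|^2}{\|H^*w\|^2+\lambda^2\|w\|^2}\ge\frac{|u(\theta)^*w|^2}{81^2}.
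\]
Bernstein's inequality yields $|\varphi'|\le2\pi^3B$, so $|\varphi(\alpha_k\pm\beta)|\ge1/2$ and $|u(\alpha_k\pm\beta)^*w|\ge1/K$. Thus $Q(\alpha_k\pm\beta)\ge(81K)^{-2}$, and $k$ passes as soon as $|a_k|>81^2K\lambda$.
\end{proof}

The next lemma holds for every $r$ and $\lambda$. It shows that a large $K$ allows many candidates to be searched with few progressions.

\begin{lemma}[False positives]\label{list}
Let $K=1024\,\ee^{4\kappa}$ with $\kappa\ge0$, let $L\ge4$, and let $J\subset\Z^d$ be finite. The expected number of $k\in J$ that pass for at least half of $L$ independent progressions is at most $64B+|J|\ee^{-\kappa L}$.
\end{lemma}

\begin{proof}
Let $p_1\ge p_2\ge\cdots$ be the passing probabilities of the elements of $J$ for one progression. Consider the $i$ elements that belong to $p_1,\dots,p_i$. Let $X$ be the number of those that pass, and let $Y$ be the number of ordered pairs $k\ne l$ among the $i$ elements with $|\alpha_k-\alpha_l|<2\beta$. Then $\E Y\le4\beta i^2$.

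If $k$ passes, then $Q$ is not constant and $Q'$ has a zero at distance less than $\beta$ from $\alpha_k$. There are fewer than $4B$ zeros. Grouping the passing elements by such a zero, we get $X^2\le4B(X+Y)$ from the Cauchy--Schwarz inequality. Hence $(\E X)^2\le4B\,\E X+16i^2/K$, and
\[
i\,p_i\le\E X\le4B+4i/\sqrt K .
\]
It follows that $4p_i\le\max\{32B/i,\ee^{-2\kappa}\}$. By \eqref{maj} the expected number in question is at most $\sum_i\min\{1,(32B/i)^2\}+|J|\ee^{-\kappa L}\le64B+|J|\ee^{-\kappa L}$.
\end{proof}

\subsection{The first stage and its guarantee}

In this subsection and in Section~\ref{sec3} we are in the setting of Theorem~\ref{main}, with $\eta>0$ unless stated otherwise. Increasing $s$ preserves admissibility, so we may assume $s=16^{j_*}\le16N$. We put
\[
c:=\lceil1+\gamma+\ln(1/\delta)\rceil,\qquad n:=sc,\qquad\Lambda:=c+\lceil\ln N\rceil .
\]
Then $j_*\le\Lambda=\OO(\ln(\ee N/\delta))$. With a sufficiently large absolute integer $C_1\ge16$, define for $j=0,\dots,j_*$
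\begin{align*}
S_j&:=s\,16^{-j},& B_j&:=2\lceil10^{14}s\,12^{-j}\rceil,& L_j&:=2C_1\min\{c\,8^j,\Lambda\}+1,\\
\kappa_j&:=\min\{2^j,\Lambda\},& K_j&:=1024\,\ee^{4\kappa_j},&\Gamma_j&:=\{k\in\Gamma:\chi(k)\le32c\,16^j\}.
\end{align*}
Finally, let $\eta_0:=\eta$ and $\eta_{j+1}:=K_j\eta_j$.

\begin{algo}[Removing large coefficients]\label{alg1}
Start with $r^{(0)}:=f$. For $j=0,\dots,j_*$ do the following with $r=r^{(j)}$, $B=B_j$, $K=K_j$, and $\lambda=\eta_j/\sqrt{B_j}$.
\begin{enumerate}
\item Take $L_j$ new progressions. Let $\mathcal L$ be the set of all $k\in\Gamma_j$ that pass for at least half of them.
\item Take $L_j$ further progressions. For $k\in\mathcal L$ let $\check r_k$ be the median of the estimates \eqref{est}.
\item Obtain $r^{(j+1)}$ from $r^{(j)}$ by subtracting all terms $\check r_ke(k\cdot x)$ with $k\in\mathcal L$ and $|\check r_k|\ge4C_0\lambda$.
\end{enumerate}
Return the sum $g_0\in\Pi_\Gamma$ of all subtracted terms.
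\end{algo}

The algorithm uses $\OO(\Lambda^2)$ progressions with $\sum_j\OO(L_jB_j)=\OO(n\sum_j(2/3)^j)=\OO(n)$ nodes. The residual $f-g_0$ may still be large, but only because of few frequencies.

\begin{proposition}\label{stage1}
There are integers $T=\OO(\Lambda^2)$ and $2s=s_0\ge s_1\ge\dots\ge s_{T-1}>s_T=0$ with $s_t=\OO(s/(t+1)^4)$, depending only on $s$ and $\Lambda$, such that the following holds with probability at least $1-\delta/3$. For $f_0:=f-g_0$ there are sets $I_t\subset I_0\subset\Gamma$, $t=0,\dots,T$, with
\[
|I_t|\le s_t,\quad\|f_0-P_{I_t}f_0\|\le2^t\eta,\quad\|f_0-P_{I_0}f_0\|\le\|f-P_If\|,\quad\sum_{k\in I_0}\chi(k)\le9n .
\]
\end{proposition}

\begin{proof}
Starting from $A_0:=I$, we construct sets $A_j\subset\Gamma$, determined by the rounds before round $j$, with
\begin{equation}\label{inv}
|A_j|\le s\,16^{-j}\qquad\text{and}\qquad\|r^{(j)}-P_{A_j}r^{(j)}\|\le\eta_j ,
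\end{equation}
and with $A_j\setminus\Gamma_j\subset I$ for $j\le j_*$.

\emph{Failures in round $j$.} Condition on the earlier rounds and assume that $A_j$ has been constructed. Put $\omega_j:=S_j(3/4)^{j/2}/64\ge s\,20^{-j}/64$. Lemma~\ref{filter} with $A=A_j$ and $S=S_j$ gives a set $W$ with $|W|\le\omega_j$. We have $|\Gamma_j|\le\min\{N,s\exp(32c\,16^j)\}$ and $\kappa_jL_j\ge\min\{32c\,16^j,\Lambda\}$. So Lemma~\ref{list} gives $\E|\mathcal L|\le64B_j+s=\OO(s)$. Let $F_j\subset\Gamma_j$ consist of
\begin{itemize}
\item[(a)] the elements of $W\cap\Gamma_j$,
\item[(b)] all $k\in\mathcal L\setminus W$ with $|\check r_k-\hat r_k|>2C_0\lambda$,
\item[(c)] all $k\in(A_j\cap\Gamma_j)\setminus(W\cup\mathcal L)$ with $|\hat r_k|\ge C_0K_j\lambda$.
\end{itemize}
The progressions of Step~2 are independent of $\mathcal L$. By Lemma~\ref{single} and \eqref{maj}, the expected number of elements of type (b) or (c) is at most $(\E|\mathcal L|+S_j)\,5^{-L_j/2}$. Since $L_j\ge C_1(c+j)$, Markov's inequality shows that this number exceeds $\omega_j$ with probability $\OO(20^j5^{-C_1(c+j)/2})$. For large $C_1$ this is at most $2^{-j}\delta/6$, and these bounds sum to at most $\delta/3$. We assume from now on that $|F_j|\le2\omega_j$.

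\emph{The induction step.} If $k\notin F_j$ and its coefficient is changed, then its old modulus is at least $2C_0\lambda$ and its new modulus is at most $2C_0\lambda$. Thus
\begin{equation}\label{mono}
\text{round $j$ does not increase the modulus of any coefficient outside $F_j$.}
\end{equation}
For $k\in(A_j\cap\Gamma_j)\setminus F_j$ the new modulus is at most $6C_0\lambda$ if $k\in\mathcal L$, and less than $C_0K_j\lambda$ otherwise. Put $A_{j+1}:=(I\setminus\Gamma_j)\cup F_j$. This set contains $A_j\setminus\Gamma_j$, and its elements outside $\Gamma_j$ lie in $I$. We obtain
\[
\|r^{(j+1)}-P_{A_{j+1}}r^{(j+1)}\|^2\le\eta_j^2+C_0^2K_j^2\eta_j^2\,S_j/B_j\le\eta_{j+1}^2 .
\]
Admissibility gives $|I\setminus\Gamma_j|\le S_j/32$, so $|A_{j+1}|\le S_j/16$. This proves \eqref{inv} for $j+1$. In particular, $A_{j_*+1}=\emptyset$.

\emph{The sets $I_t$.} Let $A_j':=A_j\cup F_j\cup\dots\cup F_{j_*}$ for $j\le j_*$, and $A'_{j_*+1}:=\emptyset$. Then $A_j'\subset A_0'$ and $|A_j'|\le2s\,16^{-j}$. By \eqref{mono},
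\[
\|f_0-P_{A_j'}f_0\|\le\|r^{(j)}-P_{A_j}r^{(j)}\|\le\eta_j ,
\]
and for $j=0$ the middle term equals $\|f-P_If\|$. Moreover,
\[
\sum_{k\in A_0'}\chi(k)\le n+\sum_j32c\,16^j\cdot2\omega_j\le n+n\sum_{j\ge0}(3/4)^{j/2}\le9n .
\]
Let $j(t)$ be the largest $j\le j_*+1$ with $\eta_j\le2^t\eta$, and let $T$ be the first $t$ with $j(t)=j_*+1$. Put $I_t:=A'_{j(t)}$, and $s_t:=2S_{j(t)}$ for $t<T$. We have
\[
\ln(\eta_j/\eta)\le11\sum_{i<j}\kappa_i\le11\min\{2^j,(\Lambda+1)\Lambda\},
\]
so $T=\OO(\Lambda^2)$. For $t<T$ the inequality $2^t\eta<\eta_{j(t)+1}$ gives $t+1\le33\cdot2^{j(t)}$, and hence $s_t\le2\cdot33^4s/(t+1)^4$.
\end{proof}

\section{A sparse FFT for ordered candidate sets}\label{sec3}

\subsection{Thresholding of medians -- background and tools}

The second stage combines medians of independent cubature rules, as in \cite{KKV,PGK}, with the soft thresholding of Donoho and Johnstone \cite{DJ}. It is applied repeatedly to the residual, as in the multilevel Monte Carlo method of Krieg \cite{Kri}. The closest earlier use of a pool of samples that is fixed in advance and consumed at a data-dependent rate is in \cite{CL}, where the cost is also charged to frequencies that have not yet been found. Here the charge of $k$ will be $\OO(\chi(k))$.

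In both of the following lemmas the samples lie on independent progressions of a common length $b$. The nodes of any group of such progressions are pairwise independent. Taking $b>1$ only serves to speed up the computation.

\begin{lemma}[Thresholding]\label{thr}
Let $\|r\|\le E$ with $E>0$, let $D\subset\Gamma$ with $|D|\le2s$, and let $q,M,b\in\mathbb N$. Put $\tau^2:=E^2/M$, $c_k:=q$ for $k\in D$, and $c_k:=q+\lceil\chi(k)\rceil$ for $k\in\Gamma\setminus D$. From $\OO(M+(b-1)(q+\Lambda))$ samples of $r$ one can compute $p\in\Pi_\Gamma$ such that, with probability at least $1-\ee^{-q}$,
\[
\|r-p\|^2\le\|r-P_\Gamma r\|^2+\sum_{k\in\Gamma}\min\{|\hat r_k|^2,c_k\tau^2\}+s\ee^{-q}\tau^2 .
\]
\end{lemma}

\begin{proof}
If $c_k>M$, set $\hat p_k:=0$. The squared error is then $|\hat r_k|^2\le M\tau^2\le c_k\tau^2$.

If $c_k\le M$, form $4c_k+1$ disjoint groups of $\lceil3200M/(c_kb)\rceil$ progressions each. This requires at most $16005M+5(b-1)(q+\Lambda)$ nodes, and one batch of progressions is regrouped for all $k$. Let $\check r_k$ be the median of the group means of $r(x)e(-k\cdot x)$. Put $\xi_k:=\check r_k-\hat r_k$ and $\zeta_k:=\sqrt{c_k}\,\tau/2$. Each group mean is unbiased and has variance at most $\zeta_k^2/800$. Chebyshev's inequality and \eqref{maj} give
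\[
\mathbb P(|\xi_k|^2>u\zeta_k^2)\le(100u)^{-2c_k}\qquad(u\ge1).
\]
By integration, $X_k:=4|\xi_k|^2\mathbf 1_{\{|\xi_k|>\zeta_k\}}$ satisfies $\E X_k\le2c_k\tau^2\,100^{-2c_k}\le\tau^2\ee^{-2c_k}/4$.

Let $\hat p_k$ be the point closest to $0$ in the closed disc with centre $\check r_k$ and radius $\zeta_k$. If the disc contains $\hat r_k$, then $|\hat p_k-\hat r_k|\le\min\{|\hat r_k|,2\zeta_k\}$, because the projection onto a convex set is nonexpansive. Otherwise $|\hat p_k-\hat r_k|\le2|\xi_k|$. In both cases
\[
|\hat p_k-\hat r_k|^2\le\min\{|\hat r_k|^2,c_k\tau^2\}+X_k .
\]
Finally, $\sum_{k\in\Gamma}\ee^{-2\chi(k)}\le\sum_{i\ge1}\min\{1,s^2/i^2\}\le2s$. Together with $|D|\le2s$ this gives $\E\sum_kX_k\le s\ee^{-2q}\tau^2$, and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Norm test]\label{norm}
Let $S,q,b\in\mathbb N$, and suppose that $r=p+h$, where $p$ has at most $S$ terms and $\|h\|\le\rho$. Take $4q+1$ groups of $\lceil32S/b\rceil$ progressions each, and let $\nu$ be the median of the root mean squares of $r$ on the groups. With probability at least $1-\ee^{-q}$,
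\[
\tfrac12\|r\|-6\rho\le\nu\le2\|r\|+7\rho .
\]
\end{lemma}

\begin{proof}
We have $\int|p|^4\le\|p\|_\infty^2\|p\|^2\le S\|p\|^4$. By Chebyshev's inequality, the mean of $|p|^2$ on one group differs from $\|p\|^2$ by more than $\frac34\|p\|^2$ with probability at most $1/18$. The root mean square of $h$ exceeds $5\rho$ with probability at most $1/25$. So with probability at least $0.9$, the root mean square of $r$ lies between $\|p\|/2-5\rho$ and $2\|p\|+5\rho$, and hence in the stated interval. Now apply \eqref{maj}.
\end{proof}

\subsection{The second stage and its guarantee}

With $T$ and $s_t$ from Proposition~\ref{stage1}, put $b:=1+\lfloor n/\Lambda^3\rfloor$ and, for $0\le t<T$,
\[
\rho_t:=2^t\eta,\qquad q_t:=c+3+\lceil4\ln(t+1)\rceil,\qquad M_t:=\big\lceil10^4(3q_ts_t+s\ee^{-q_t})\big\rceil+(b-1)\Lambda .
\]
The bounds on $s_t$ and $T$ give $q_t=\OO(\Lambda)$ and $\sum_tM_t=\OO(n)$.

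\begin{algo}[Halving the error]\label{alg2}
Use a pool of $\lceil C_2n/b\rceil$ new progressions of length $b$, where $C_2$ is a sufficiently large absolute constant. Each step reads the next unused ones. If the pool runs out, return $0$.

Start with $g_1:=0$. For $t=T-1,\dots,0$ make the following attempts $i=0,1,\dots$, with $q:=q_t+i$ and $M:=2^iM_t$, until one is accepted.
\begin{enumerate}
\item Compute $p$ by Lemma~\ref{thr} for $r=f_0-g_1$, $E=100\rho_t$, and $D=\operatorname{supp}\hat g_1$.
\item Let $g'$ consist of the $s_t$ largest terms of $g_1+p$.
\item Compute $\nu$ by Lemma~\ref{norm} for $r=f_0-g'$ and $S=2s_t$. If $\nu\le17\rho_t$, accept the attempt and set $g_1:=g'$.
\end{enumerate}
Return $g_1$.
\end{algo}

A single level $t$ may need a number of samples of order $n$. The point of the next proof is that all levels together need no more.

\begin{proposition}\label{stage2}
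If $f_0$ has the properties in Proposition~\ref{stage1}, then with probability at least $1-\delta/3$ Algorithm~\ref{alg2} returns $g_1\in\Pi_\Gamma$ with at most $2s$ terms and $\|f_0-g_1\|\le50\eta$.
\end{proposition}

\begin{proof}
Suppose first that the pool is infinite. Given the past, the unused progressions are independent random progressions, so both lemmas can be applied conditionally. The probability that one of them fails in some attempt although its hypotheses hold is at most
\[
\sum_{t\ge0}\sum_{i\ge0}2\ee^{-q_t-i}\le\delta/3 .
\]
We exclude this event.

\emph{Accepted attempts are good.} At the start of level $t$, the polynomial $g_1$ has at most $s_{t+1}$ terms and $\|f_0-g_1\|\le100\rho_t$. For $t=T-1$ this holds because $\|f_0\|\le2^T\eta$. At level $t$, Lemma~\ref{norm} applies with $h=f_0-P_{I_t}f_0$ and $\rho=\rho_t$. Hence acceptance implies $\|f_0-g'\|\le46\rho_t$. This proves the claim for the next level, and for $t=0$ it gives the asserted error.

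\emph{Large attempts are accepted.} Let $x_k$ be the Fourier coefficients of $f_0$, and define
\[
\Phi(u):=\sum_{k\in I_0:\ |x_k|^2\le\chi(k)u}|x_k|^2\qquad(u>0).
\]
This function is nondecreasing and vanishes for small $u$. Let $u_t$ be the largest $u\in2^{\Z}$ with $\Phi(u)\le\rho_t^2$, and let $u_t:=\infty$ if all $u$ qualify. Put $\mu_t:=\rho_t^2/u_t$. We claim that an attempt at level $t$ with $M\ge10^8\mu_t$ is accepted.

In Step~1 we have $\hat r_k=x_k$ for $k\notin D$. Splitting the bound of Lemma~\ref{thr} into $D$, $I_t\setminus D$, and the remaining frequencies gives
\begin{equation}\label{split}
\|f_0-g_1-p\|^2\le\rho_t^2+(3qs_t+s\ee^{-q})\tau^2+\sum_{k\in I_t\setminus D}\min\{|x_k|^2,\chi(k)\tau^2\},
\end{equation}
where $\tau^2=10^4\rho_t^2/M$. The second term is at most $\rho_t^2$ by the choice of $M_t$, since $q\le2^iq_t$. Now let $u>0$. In the last sum, the terms with $|x_k|^2\le\chi(k)u$ contribute at most $\Phi(u)$. Each other term is at most $\tau^2|x_k|^2/u$, and $\sum_{k\notin D}|x_k|^2\le E^2$. Taking $u=u_t$, or letting $u\to\infty$ if $u_t=\infty$, we bound the sum by
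\[
\rho_t^2+\tau^2E^2/u_t=\rho_t^2\,(1+10^8\mu_t/M)\le2\rho_t^2 .
\]
So \eqref{split} gives $\|f_0-g_1-p\|\le2\rho_t$. Since $P_{I_t}f_0$ has at most $s_t$ terms,
\[
\|g_1+p-g'\|\le\|g_1+p-P_{I_t}f_0\|\le3\rho_t .
\]
Thus $\|f_0-g'\|\le5\rho_t$ and $\nu\le17\rho_t$, which proves the claim.

\emph{The pool suffices.} If $u_t=u<\infty$, then $\rho_t^2<\Phi(2u)$. Since $\rho_t^2=4^t\eta^2$, the sum of $\rho_t^2$ over all $t$ with $u_t=u$ is at most $\frac43\Phi(2u)$. Exchanging the order of summation, we find
\[
\sum_t\mu_t\le\frac43\sum_{u\in2^\Z}\frac{\Phi(2u)}u
=\frac43\sum_{k\in I_0}\ \sum_{u\in2^\Z:\ 2\chi(k)u\ge|x_k|^2}\frac{|x_k|^2}u
\le\frac{16}3\sum_{k\in I_0}\chi(k)\le48n .
\]
An attempt reads $\OO(M+qs_t+(b-1)(q+\Lambda))$ nodes. This is $\OO(M)$, because $q\le2^iq_t=\OO(2^i\Lambda)$. As $M$ doubles from one attempt to the next, level $t$ reads $\OO(M_t+\mu_t)$ nodes, and all levels together read $\OO(n)$. For large $C_2$ the finite pool is therefore not exhausted.
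\end{proof}

\subsection{Number of samples and number of operations}

We need three standard facts from \cite[Chapters~2--5]{Pan}.
\begin{enumerate}
\item[(F1)] Multiplying a vector by an $N\times B$ Vandermonde matrix or by its transpose takes $\OO((N+B)\log^2(2B))$ operations.
\item[(F2)] Finding the minimal recurrence of order at most $s$ from $2s$ terms of a sequence, and solving a transposed Vandermonde system of size $s$, take $\OO(s\log^2(2s))$ operations.
\item[(F3)] Represent matrices of size $2B$ as sums of $\OO(1)$ products of a lower and an upper triangular Toeplitz matrix. Products of such matrices, and inverses of positive definite ones, have representations of the same kind, which can be computed in $\OO(B\log^2B)$ operations.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\eta>0$. We run Algorithms~\ref{alg1} and~\ref{alg2}. Then we apply Lemma~\ref{thr} once more, on new progressions of length $1+\lfloor M/\Lambda\rfloor$, with
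\[
r=f_0-g_1,\qquad E=50\eta,\qquad D=\operatorname{supp}\hat g_1,\qquad q=c+2,\qquad M=\lceil10^5n/\varepsilon\rceil .
\]
The output is $g:=g_0+g_1+p$. The three parts fail with probability at most $\delta/3$ each. If none fails, we bound the contribution of $k\in I_0\cup D$ by $c_k\tau^2$ and that of every other $k$ by $|x_k|^2$. This gives
\[
\|f-g\|^2\le\|f_0-P_{I_0}f_0\|^2+\big(4s(c+3)+9n+s\big)\frac{2500\,\eta^2}M\le\|f-P_If\|^2+\varepsilon\eta^2 .
\]

\emph{Samples.} The three parts use $\OO(n)$, $\OO(n)$, and $\OO(n/\varepsilon)$ nodes, on $\OO(\Lambda^2)$, $\OO(\Lambda^3)$, and $\OO(\Lambda)$ progressions. For the last part we reserve the number of nodes given in the proof of Lemma~\ref{thr}. The numbers and lengths of the progressions then depend only on $N,s,\gamma,\varepsilon,\delta$, so all nodes can be drawn in advance. Samples of residuals are computed from those of $f$.

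\emph{Operations.} Consider a progression of length $\OO(B)$. Its nodes and all numbers $e(\alpha_k)$ and $e(k\cdot y)$, $k\in\Gamma$, cost $\OO(d(N+B))$. Evaluating an element of $\Pi_\Gamma$ on it, computing the means in Lemma~\ref{thr}, and evaluating $Q,Q_1,Q_2$ at all $\alpha_k$ and $\alpha_k\pm\beta$ are instances of (F1).

Up to scaling, the coefficients of $Q,Q_1,Q_2$ are the diagonal sums of $(HH^*+\lambda^2\Id)^{-1}$, $G$, and $GH^*$, to which (F3) applies. Consider a product of a lower triangular Toeplitz matrix with first column $(a_t)$ and an upper triangular one with first row $(a'_t)$. Its $i$th diagonal sum is
\[
\sum_{t-t'=i}(2B-\max\{t,t'\})\,a_ta'_{t'},
\]
and two FFT convolutions give all these sums. Medians and selections take linear time. Every attempt in Algorithm~\ref{alg2} reads at least one progression, so its remaining $\OO(N)$ operations can be charged to that progression. Summing over all progressions gives $\OO((N\Lambda^3+m)(d+\log^2m))$.

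\emph{The case $\eta=0$.} Here we use Prony's method as in \cite{BT} on $2s$ consecutive nodes of the first progression. We have $f(y+tz)=\sum_{k\in I}\hat f_ke(k\cdot y)e(\alpha_k)^t$, and the $e(\alpha_k)$, $k\in\Gamma$, are almost surely distinct. We compute the minimal recurrence, find the roots of its characteristic polynomial among these numbers, and solve for the coefficients. By (F1) and (F2) this returns $f$ within the stated number of operations.
\end{proof}

\begin{remark}\label{rem:eta}
Suppose that only a bound $\eta_+\ge\|f-P_If\|$ is known, and choose $0<\eta_-\le\eta_+$. As in \cite{CL}, one can try all scales on the same nodes. Run the algorithm with $\varepsilon=1$ and $\eta=2^i\eta_-$ for $0\le i\le i_*:=\lceil\log_2(\eta_+/\eta_-)\rceil$, and keep the $s$ largest terms of each output. With probability $1-\delta$ one of the results has error $\OO(\|f-P_If\|+\eta_-)$. Apply Lemma~\ref{norm} to all residuals on one new set of nodes, with $b=1$, $S=2s$, $\rho=\|f-P_If\|$, and $q=\lceil\ln((i_*+1)/\delta)\rceil$. Computing $\nu$ does not require $\rho$. The result with the smallest $\nu$ has error $\OO(\|f-P_If\|+\eta_-)$ with probability $1-2\delta$. The $\OO(sq)$ additional samples depend only doubly logarithmically on $\eta_+/\eta_-$.
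\end{remark}

\section{Optimality of the sample complexity}\label{sec4}

We adapt the Gaussian channel argument of Price and Woodruff \cite{PW} to point values and a known noise level.

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $R:=\lfloor\ee^\gamma\rfloor$ and split the first $sR$ candidates into $s$ blocks of size $R$. Choose one frequency and one sign in each block, uniformly and independently. The chosen frequencies form an $(s,\gamma)$-admissible set $I$. Let $p\in\Pi_I$ have coefficients $\pm a$ with the chosen signs, where $a^2:=40\varepsilon\eta^2/s$.

Divide $\T^d$ into $n_0^d$ congruent cubes. Let $h$ be constant on each cube, with independent centred circular complex Gaussian values of variance $\eta^2/2$, and put $f:=p+h$. As $n_0\to\infty$ we have $\|h\|^2\to\eta^2/2$ in probability and $\E\|P_\Gamma h\|^2\le N\eta^2n_0^{-d}\to0$. Also, the probability that distinct nodes lie in distinct cubes tends to one. Since $\|f-P_If\|\le\|h\|$, the guarantee applies whenever $\|h\|\le\eta$. For $g\in\Pi_\Gamma$, inequality \eqref{goal} implies $\|P_\Gamma f-g\|^2\le\|P_\Gamma h\|^2+\varepsilon\eta^2$, and hence
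\[
\|p-g\|\le\sqrt\varepsilon\,\eta+2\|P_\Gamma h\| .
\]
So for large $n_0$ we can fix the random choices of the algorithm in such a way that distinct nodes lie in distinct cubes and $\|p-g\|^2\le2\varepsilon\eta^2$ with probability at least $0.6$ over $p$ and $h$.

Let $p'$ be a polynomial closest to $g$ among the $(2R)^s$ possible choices. On the event above, $\|p-p'\|^2\le8\varepsilon\eta^2$. Each block in which $p$ and $p'$ differ contributes at least $2a^2$, so there are at most $s/10$ such blocks. The number of choices that differ from a given one in at most $s/10$ blocks is at most $2^{0.47s}(2R)^{s/10}\le(2R)^{0.57s}$. By Fano's inequality and $s\ge8$, the mutual information between $p$ and the samples is at least
\[
0.6\cdot0.43\,s\ln(2R)-\ln2\ge\frac s8\ln(2R)\ge\frac{s(1+\gamma)}{24}.
\]
On the other hand, the samples at distinct nodes are values of $p$ with independent Gaussian errors of variance $\eta^2/2$, and $\E|p(x)|^2=40\varepsilon\eta^2$ for every $x$. By the capacity of the Gaussian channel, the mutual information is at most $m\ln(1+80\varepsilon)\le80\varepsilon m$. The two bounds give the assertion.
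\end{proof}

\end{document}
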